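# The Scatter Matrices of Pair-Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random vector is pair-elliptical if each of its bivariate margins is elliptical. This paper determines which matrices arise as the scatter matrix of such a vector. There are two main findings. First, a matrix $\mathbf S$ with unit diagonal is the scatter matrix of a pair-elliptical density if and only if the entrywise transform $(2/\pi)\arcsin \mathbf S$ is an interior point of the cut polytope. Hence the scatter matrix can be indefinite, and pairwise ellipticity places no restriction on the Kendall's tau matrix of a density. Secondly, we quantify the role of the tails. Indefinite scatter matrices occur in dimension four at every stable index below two. Under a finite $p$-th moment with $p\le2$, the largest entrywise distance to the positive semidefinite cone, over all dimensions, has exact order $(2-p)^2$. This is also the worst-case bias of projecting a robust scatter estimator onto that cone.

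**Keywords:** Pair-elliptical distribution; Scatter matrix; Cut polytope; Kendall's tau; Stable distribution.

## 1 Introduction

Lu, Han and Liu (2016) introduce the pair-elliptical family as a model for heavy-tailed data. Each pair of coordinates is required to be elliptical, and the $2\times2$ scatter matrices of the pairs are assembled into one matrix $\mathbf S$. They estimate $\mathbf S$ entry by entry from quantiles, so that no moment is needed. They then project the estimate onto the positive semidefinite (PSD) cone.

The definition does not say what kind of matrix $\mathbf S$ is. With finite variances, it is a multiple of the covariance matrix and is therefore PSD. With infinite variances, its $2\times2$ blocks are linked only by the existence of a joint distribution. We ask which matrices $\mathbf S$ can then occur.

We answer this in two parts. First, we give a complete characterization for distributions with a density. The sign correlations of the vector form the matrix $(2/\pi)\arcsin\mathbf S$, which must therefore lie in the cut polytope. Apart from excluding the boundary, this is the only constraint. Every interior point is realized by a symmetric stable vector whose bivariate margins are exactly elliptical.

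Secondly, we show that the threshold for indefiniteness is tail index two, and we find the order at which it vanishes there. For example, bivariate Student $t_\nu$ margins force $\mathbf S\succeq\mathbf 0$ in every dimension if and only if $\nu\ge2$. Below the threshold, the projection step can turn a consistent estimator into an inconsistent one.

### 1.1 Other Related Works

The closest work is McNeil, Nešlehová and Smith (2022). They prove that the Kendall's tau matrices of distributions with continuous margins form the cut polytope, and that elliptical distributions attain only part of it. Hansen (2026) shows that this part has vanishing relative volume as the dimension grows. The remaining matrices were known to be attained by mixtures of extremal copulas, whose bivariate margins are singular. We attain the whole interior while keeping every bivariate margin elliptical with a common generator.

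Compatibility of a correlation matrix with given univariate margins is studied by Devroye and Letac (2015), Wang and Zhang (2026) and Phillips (2026). Our problem prescribes entire bivariate laws. See Joe (1997) for background on such problems.

Several ingredients of the proofs are borrowed. The arcsine formula for elliptical laws is in Lindskog, McNeil and Schmock (2003). The complex parametrization of Cauchy laws and its link with harmonic functions appear in McCullagh (1996). Our rounding scheme removes one atom at a time, as in the pivotal method of Deville and Tillé (1998). Abbasi-Zadeh et al. (2018) use conformal invariance to analyze a different Brownian rounding of correlation matrices to cuts. Lemma A.4 adapts the classical proof of Hardy's inequality by completing a square.

### 1.2 Notation System

We write $|\boldsymbol x|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\|\mathbf M\|_{\max}=\max_{j,k}|M_{jk}|$. For a symmetric matrix $\mathbf S$, let
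$$\Delta(\mathbf S):=\min_{\mathbf M\succeq\mathbf 0}\|\mathbf S-\mathbf M\|_{\max}.$$
Let $\boldsymbol\Sigma_\rho$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $\rho$. The centered normal density with covariance $\mathbf C$ is $\phi_{\mathbf C}$, and $N$ is a standard normal variable. For an integrable function $g$ on $\mathbb R^d$, the margin $g_{jk}$ is obtained by integrating out all variables except $x_j,x_k$. A function is even if $g(-\boldsymbol x)=g(\boldsymbol x)$. Integrals over the unit circle $\mathbb S^1$ use arc length. Finally, $(a\otimes b)(x,y)=a(x)b(y)$.

### 1.3 Paper Organization

Section 2 defines the objects of study. Section 3 states the main results. Section 4 applies them to Kendall's tau and to the projection method, and Section 5 concludes. All proofs are in the appendix.

## 2 Pair-Elliptical Distributions and the Cut Polytope

After shifting and rescaling the coordinates, we may take the location to be zero and the scatter matrix to have unit diagonal. Like Lu, Han and Liu (2016), we work with distributions that have a density.

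**Definition 2.1.** Let $d\ge2$, and let $\mathbf S$ be a symmetric $d\times d$ matrix with unit diagonal and entries in $[-1,1]$. We write $\boldsymbol X\sim PE_d(\mathbf S,\xi)$ if $\boldsymbol X$ has a density on $\mathbb R^d$ and
$$(X_j,X_k)^T\overset{D}{=}\xi\,\boldsymbol\Sigma_{S_{jk}}^{1/2}\boldsymbol U\qquad\text{for all }j\ne k,$$
where $\boldsymbol U$ is uniform on $\mathbb S^1$ and independent of $\xi>0$. We call $\mathbf S$ the scatter matrix of $\boldsymbol X$.

We use two subfamilies. The vector is *pair-Student* with $\nu$ degrees of freedom if every pair is bivariate $t_\nu$. It is *pair-stable* with index $\alpha\in(0,2)$ if it is jointly symmetric $\alpha$-stable and the pairs have characteristic functions $\exp\{-c(\boldsymbol t^T\boldsymbol\Sigma_{S_{jk}}\boldsymbol t)^{\alpha/2}\}$ with a common $c>0$.

For any $\xi$, the ratio $X_j/X_k$ has the same law as in the Gaussian case. This is the Cauchy law with location $S_{jk}$ and scale $(1-S_{jk}^2)^{1/2}$. Its sign has mean
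$$\tau(\mathbf S)_{jk}:=\frac2\pi\arcsin S_{jk}.\tag{2.1}$$

**Definition 2.2.** The cut polytope is $\mathcal K_d:=\operatorname{conv}\{\boldsymbol s\boldsymbol s^T:\boldsymbol s\in\{-1,1\}^d\}$. Its interior is taken within the symmetric matrices with unit diagonal.

The functions $1$ and $s_js_k$, $j<k$, are linearly independent on $\{-1,1\}^d$, so $\mathcal K_d$ has full dimension. Any convex combination that gives positive weight to every $\boldsymbol s\boldsymbol s^T$ is therefore an interior point. One example is $\mathbf I_d$.

## 3 Theoretical Results

### 3.1 Characterization of the Scatter Matrices

The first theorem answers the question when the tails are unrestricted.

**Theorem 3.1.** For $\mathbf S$ as in Definition 2.1, the following are equivalent.

(i) $\mathbf S$ is the scatter matrix of a pair-elliptical distribution.

(ii) $\tau(\mathbf S)$ is an interior point of $\mathcal K_d$.

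(iii) For every sufficiently small $\alpha>0$, $\mathbf S$ is the scatter matrix of a pair-stable distribution with index $\alpha$.

For $d\le3$, the map $\tau$ takes the PSD matrices with unit diagonal onto $\mathcal K_d$ (see Hansen, 2026, Section 3). Condition (ii) then says that $\mathbf S$ is positive definite. This changes in dimension four.

**Example 3.2.** Let $d=4$ and let all off-diagonal entries of $\mathbf S$ equal $\rho$. Averaging $\boldsymbol s\boldsymbol s^T$ over the sign vectors with $\mathbf 1^T\boldsymbol s=0$ gives off-diagonal entries $-1/3$. No smaller common value occurs in $\mathcal K_4$, because its elements are PSD. Since $\sin(-\pi/6)=-1/2$, Theorem 3.1 shows that $\mathbf S$ is a pair-elliptical scatter matrix exactly when
$$-1/2<\rho<1.$$
It is indefinite when $\rho<-1/3$.

### 3.2 Impacts of the Tail Index

Theorem 3.1 uses very heavy tails. The next theorem shows that any stable index below two already permits indefiniteness, and does so in the smallest possible dimension.

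**Theorem 3.3.** For every $d\ge4$ and every $\alpha\in(0,2)$, there is a pair-stable distribution with index $\alpha$ whose scatter matrix has all off-diagonal entries equal to some $\rho<-1/(d-1)$. In particular, $\mathbf 1^T\mathbf S\mathbf 1<0$.

We next measure how far from the PSD cone the scatter matrix can be. The upper bound below is free of the dimension and of the generator.

**Theorem 3.4.** (i) If $\boldsymbol X\sim PE_d(\mathbf S,\xi)$ and $\mathbb E|X_1|^p<\infty$ for some $p\in(0,2]$, then
$$\Delta(\mathbf S)\le\frac{\pi^2}{32}(2-p)^2.$$

(ii) For every $\nu\in(0,2)$ and $d\ge3$, there is a pair-Student distribution with $\nu$ degrees of freedom such that
$$\Delta(\mathbf S)\ge10^{-7}(2-\nu)^2-\frac1{d-2}.$$

A $t_\nu$ variable has moments of every order $p<\nu$. Letting $\nu\downarrow p$ and $d\to\infty$ in (ii) shows that (i) is sharp up to an absolute constant. Letting $p\uparrow2$ in (i) shows that $\mathbf S\succeq\mathbf 0$ whenever all moments of order below two exist. This covers $t_2$, whose variance is infinite. Thus pair-Student scatter matrices are PSD in every dimension if and only if $\nu\ge2$.

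## 4 Applications

### 4.1 Kendall's Tau Matrices

The Kendall's tau matrix of $\boldsymbol X$ is $\mathbb E\,\boldsymbol s\boldsymbol s^T$, where $\boldsymbol s=\operatorname{sign}(\boldsymbol X-\widetilde{\boldsymbol X})$ and $\widetilde{\boldsymbol X}$ is an independent copy of $\boldsymbol X$.

**Corollary 4.1.** Every random vector with a density has the same Kendall's tau matrix as some pair-elliptical vector.

In comparison, jointly elliptical laws attain a fraction $(2/\pi)^{d(d-1)/2}e^{d/4}(1+o(1))$ of the volume of $\mathcal K_d$ (Hansen, 2026, Theorems 1 and 6). A Kendall's tau matrix can therefore refute joint ellipticity of a density, but it can never refute pairwise ellipticity.

### 4.2 Projection Method

Let $\mathbf R$ be the population gMAD or gQNE matrix of Lu, Han and Liu (2016), at a fixed quantile level in $(0,1)$. By their Theorem 5.3, $\mathbf R=c\,\mathbf S$, where $c=\|\mathbf R\|_{\max}$. Let $\widehat{\mathbf R}$ be its empirical version, and let $\widetilde{\mathbf R}$ be a PSD matrix nearest to $\widehat{\mathbf R}$ in $\|\cdot\|_{\max}$.

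Their Assumptions (A1) and (A2) are lower bounds on univariate densities near the quantiles used. With the constants in these assumptions fixed, $\|\widehat{\mathbf R}-\mathbf R\|_{\max}=O_P(\sqrt{\log d/n})$.

**Corollary 4.2.** Let $\boldsymbol X\sim PE_d(\mathbf S,\xi)$.

(i) For every sample,
$$c\,\Delta(\mathbf S)\le\|\widetilde{\mathbf R}-\mathbf R\|_{\max}\le c\,\Delta(\mathbf S)+2\|\widehat{\mathbf R}-\mathbf R\|_{\max}.$$
The lower bound holds for every PSD-valued estimator.

(ii) For every $\epsilon>0$, there is a four-dimensional pair-stable law satisfying (A1) and (A2) for which $\|\widetilde{\mathbf R}-\mathbf R\|_{\max}\ge(1/8-\epsilon)c$ for every sample.

Consequently, the guarantee for $\widetilde{\mathbf R}$ in Corollary 5.8 of Lu, Han and Liu (2016) needs the additional hypothesis $\mathbf R\succeq\mathbf 0$. This hypothesis is automatic when the covariance exists. Under a finite $p$-th moment, Theorem 3.4 shows that the worst-case bias has order $c(2-p)^2$. In particular, projection preserves the rate of convergence when $2-p=O((\log d/n)^{1/4})$.

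## 5 Discussion

Within the pair-elliptical family, positive semidefiniteness of the scatter matrix is a consequence of moments. Without moments, the cut polytope is the only constraint.

Two finer questions remain. We have not determined the exact set of scatter matrices for a fixed index $\alpha$, and the proof of Theorem 3.3 gives no value for $\rho$. Also, Theorem 3.4 identifies the order of the worst-case distance, but its two constants are far apart.

## A Supporting Lemmas

For a function $g$ on $\mathbb R^2$ and $\alpha\in[0,2)$, define its angular profile
$$A_\alpha g(\boldsymbol u):=\int_0^\infty t^{1+\alpha}g(t\boldsymbol u)\,dt,\qquad\boldsymbol u\in\mathbb S^1.$$
If $F$ is positively homogeneous of degree $\alpha$, polar coordinates give
$$\int_{\mathbb R^2}Fg=\int_{\mathbb S^1}F\,A_\alpha g.\tag{A.1}$$
For a normal density,
$$A_\alpha\phi_{\mathbf C}(\boldsymbol u)=\frac{2^{\alpha/2}\Gamma(1+\alpha/2)}{2\pi\sqrt{\det\mathbf C}}\,(\boldsymbol u^T\mathbf C^{-1}\boldsymbol u)^{-1-\alpha/2}.\tag{A.2}$$
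We set $e_{\alpha,\rho}:=A_\alpha\phi_{\boldsymbol\Sigma_\rho}$ for $|\rho|<1$.

**Lemma A.1.** Let $\alpha\in(0,2)$. Suppose $g\ge0$ is integrable on $\mathbb R^d$, $\int|\boldsymbol x|^\alpha g<\infty$, and $A_\alpha g_{jk}=e_{\alpha,S_{jk}}$ almost everywhere for all $j<k$. Then $\mathbf S$ is the scatter matrix of a pair-stable distribution with index $\alpha$.

*Proof.* Put $\Psi(\boldsymbol t)=\int|\boldsymbol t^T\boldsymbol x|^\alpha g(\boldsymbol x)\,d\boldsymbol x$. Then $e^{-\Psi}$ is the characteristic function of a symmetric $\alpha$-stable vector (Samorodnitsky and Taqqu, 1994, Chapter 3). The function $\Psi$ is continuous, homogeneous, and positive off the origin. Hence $e^{-\Psi}$ is integrable, and the vector has a density. If $\boldsymbol t$ is supported on $\{j,k\}$, then (A.1) allows us to replace $g_{jk}$ by $\phi_{\boldsymbol\Sigma_{S_{jk}}}$. This gives
$$\Psi(\boldsymbol t)=\mathbb E|N|^\alpha\,(t_j^2+2S_{jk}t_jt_k+t_k^2)^{\alpha/2}.\qquad\square$$

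The next lemma removes small errors in the profiles. Its constant does not depend on $\alpha$.

**Lemma A.2.** Let $\alpha\in(0,2)$. For $j<k$, let $h_{jk}$ be an even continuous function on $\mathbb S^1$ with
$$\int_{\mathbb S^1}|u_1|^\alpha h_{jk}=\int_{\mathbb S^1}|u_2|^\alpha h_{jk}=0.\tag{A.3}$$
Then there is a function $H$ supported in $[-1,1]^d$ such that $A_\alpha H_{jk}=h_{jk}$ almost everywhere for all $j<k$, and $\|H\|_\infty\le C_d\max_{j<k}\|h_{jk}\|_\infty$. Here $C_d$ depends only on $d$.

*Proof.* Fix one function $h=h_{jk}$ and put
$$q_0(\boldsymbol x)=(2+\alpha)\,h(\boldsymbol x/|\boldsymbol x|)\,I(0<|\boldsymbol x|\le1).$$
Then $A_\alpha q_0=h$. We modify $q_0$ so that its univariate margins $m_1,m_2$ vanish.

Each $m_i$ is even, supported in $[-1,1]$, continuous off zero, and bounded by $8\|h\|_\infty$. By (A.1) and (A.3), $\int|x|^\alpha m_i(x)\,dx=0$. Hence
$$M_i(x):=|x|^{-1-\alpha}\int_0^{|x|}s^\alpha m_i(s)\,ds$$
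is supported in $[-1,1]$ and bounded by $8\|h\|_\infty$. For $x\neq0$ it satisfies
$$(1+\alpha)M_i+xM_i'=m_i.\tag{A.4}$$
Thus $xM_i$ is Lipschitz and compactly supported. Integrating (A.4) gives $\alpha\int M_i=\int m_i=\int q_0$. So $M_1$ and $M_2$ have the same integral $J$, and $|J|\le16\|h\|_\infty$.

Fix a smooth probability density $w$ supported in $[-1,1]$, and define
$$K=M_1\otimes w+w\otimes M_2-J\,w\otimes w,\qquad q_1=(2+\alpha)K+\boldsymbol x^T\nabla K.$$
By (A.4), $\|q_1\|_\infty\le C\|h\|_\infty$ for an absolute constant $C$. For $\boldsymbol u$ off the axes,
$$A_\alpha q_1(\boldsymbol u)=\int_0^\infty\frac{d}{dt}\{t^{2+\alpha}K(t\boldsymbol u)\}\,dt=0.$$
The margins of $K$ are $M_1$ and $M_2$. Integration by parts shows that the margins of $q_1$ are $(2+\alpha)M_i+xM_i'-M_i=m_i$. Therefore $q^{jk}:=q_0-q_1$ has profile $h_{jk}$ and zero margins.

Now take
$$H(\boldsymbol x)=\sum_{j<k}q^{jk}(x_j,x_k)\prod_{l\ne j,k}w(x_l).$$
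The $(j,k)$ summand has margin $q^{jk}$ on its own pair and margin zero on every other pair. $\square$

The following rounding lemma is the main step toward Theorem 3.1. Let $\Pi=\{z\in\mathbb C:|\operatorname{Im}z|\le1\}$. For $\lambda\in(0,1]$, define
$$w_\lambda(z):=\exp\{\pi(\lambda\bar z+\mathrm i)/2\}.$$
This antiholomorphic function maps $\Pi$ into the closed upper half-plane, and
$$w_\lambda(x+\mathrm iy)=e^{\pi\lambda x/2}\{\sin(\pi\lambda y/2)+\mathrm i\cos(\pi\lambda y/2)\}.\tag{A.5}$$
Recall that a real variable $W$ is Cauchy with location $\operatorname{Re}\theta$ and scale $\operatorname{Im}\theta>0$ exactly when $\mathbb Ee^{\mathrm itW}=e^{\mathrm it\theta}$ for all $t\ge0$.

**Lemma A.3.** Let $\mathbf T\in\mathcal K_d$ have off-diagonal entries in $(-1,1)$. There are random vectors $\boldsymbol Y\in\mathbb R^d$ and $\boldsymbol\sigma\in\{-1,1\}^d$, with $Y_1=0$, such that for all $j\ne k$,
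$$\mathbb E\,u(Y_j-Y_k+\mathrm i\sigma_j\sigma_k)=u(\mathrm iT_{jk})\tag{A.6}$$
whenever $u$ is bounded and continuous on $\Pi$ and harmonic in its interior. Moreover, $\mathbb EY_j=0$, and $\mathbb Ee^{\gamma|Y_j-Y_k|}<\infty$ for $\gamma<\pi/2$.

*Proof.* A state consists of a vector $\boldsymbol y\in\mathbb R^d$ and a probability measure $\mu$ on $\{-1,1\}^d$. To a state we attach the points
$$\zeta_{jk}=y_j-y_k+\mathrm i\sum_{\boldsymbol s}\mu(\boldsymbol s)s_js_k\in\Pi.$$
Start with $\boldsymbol y=\mathbf 0$ and a measure $\mu$ representing $\mathbf T$. Then $\zeta_{jk}=\mathrm iT_{jk}$.

If $\mu$ has two distinct atoms $\boldsymbol s,\boldsymbol s'$, run a fresh planar Brownian motion from zero until its imaginary part leaves $(-\mu(\boldsymbol s),\mu(\boldsymbol s'))$. With $B=B_1+\mathrm iB_2$ its exit point, update
$$\mu\leftarrow\mu+B_2(\delta_{\boldsymbol s}-\delta_{\boldsymbol s'}),\qquad y_j\leftarrow y_j+B_1s_js_j'\quad(1\le j\le d).$$
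The increment of $\zeta_{jk}$ is $aB_1+\mathrm ibB_2$, where
$$a=s_js_j'-s_ks_k',\qquad b=s_js_k-s_j's_k'=s_j's_k\,a.$$
Thus $b=\pm a$. For every pair simultaneously, the increment is either $aB$ or $a\bar B$.

Apply the same update formula along the Brownian path. The measure remains a probability measure until exit, so $\zeta_{jk}$ stays in $\Pi$. If $a\ne0$, the map from the Brownian position to $\zeta_{jk}$ is open, so $\zeta_{jk}$ stays in the interior before exit. In all cases $u(\zeta_{jk})$ is a bounded martingale, and the update preserves its expectation.

Each update removes one atom. After at most $2^d-1$ updates, the state is $(\boldsymbol Y,\delta_{\boldsymbol\sigma})$ and (A.6) holds. Subtracting $Y_1$ from every coordinate does not affect (A.6).

Finally, take $u=\exp(\mathrm itw_1)$ with $t\ge0$. By (A.5) and (A.6), the variable $\sigma_j\sigma_ke^{\pi(Y_j-Y_k)/2}$ is Cauchy, with density proportional to $(x^2-2\rho x+1)^{-1}$, where $\rho=\sin(\pi T_{jk}/2)$. This law has finite absolute moments of every order in $(-1,1)$, which gives the exponential moments. It is also invariant under $x\mapsto1/x$. Hence $Y_j-Y_k$ is symmetric, and $\mathbb EY_j=0$. $\square$

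The last lemma concerns the Student law. Fix $\nu\in(0,2)$, and let $f(v)\propto v^{-1-\nu/2}e^{-\nu/(2v)}$ be the density of $\nu/\chi^2_\nu$. Let $\mathsf h_n$ be the Hermite polynomials, orthonormal for the standard normal law. Set
$$\psi_{n,v}(x)=\mathsf h_n(x/\sqrt v)\,\phi_v(x),\qquad K_n=\int_0^\infty\psi_{n,v}\otimes\psi_{n,v}\,f(v)\,dv.$$
The inequality $|\mathsf h_n(x)|\le e^{x^2/4}$ (Indritz, 1961) gives
$$|\psi_{n,v}|\le\sqrt2\,\phi_{2v}.\tag{A.7}$$
By Mehler's formula and dominated convergence, the bivariate $t_\nu$ density with scatter matrix $\boldsymbol\Sigma_\rho$ is
$$\sum_{n\ge0}\rho^nK_n.\tag{A.8}$$

**Lemma A.4.** Let $\eta=(2-\nu)^2/24$. There is a function $\gamma:(0,\infty)\to[0,\sqrt\eta]$ such that
$$K_3-\eta K_1=\int_0^\infty\Big[(\psi_{3,v}+\gamma(v)\psi_{1,v})^{\otimes2}+(\eta-\gamma(v)^2)\,\psi_{1,v}^{\otimes2}\Big]f(v)\,dv.$$

*Proof.* Let $U(v)=\int_0^vsf(s)\,ds$ and $L(v)=U(v)/\{v^2f(v)\}$. Since $e^{-\nu/(2s)}$ increases in $s$, we have $L(v)\le2/(2-\nu)$.

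We have $\psi_{1,v}=-\sqrt v\,\phi_v'$ and $\psi_{3,v}=-v^{3/2}\phi_v'''/\sqrt6$. The heat equation $\partial_v\phi_v=\phi_v''/2$ then yields
$$\partial_v(\phi_v'\otimes\phi_v')=\frac{\sqrt6}{2v^2}\,(\psi_{1,v}\otimes\psi_{3,v}+\psi_{3,v}\otimes\psi_{1,v}).$$
Integrate $K_1=\int\phi_v'\otimes\phi_v'\,dU(v)$ by parts. The boundary terms vanish, because $|\phi_v'|\le C/v$ and $U(v)/v^2\to0$ at both ends. Hence
$$K_1=-\frac{\sqrt6}2\int_0^\infty L(v)\,(\psi_{1,v}\otimes\psi_{3,v}+\psi_{3,v}\otimes\psi_{1,v})\,f(v)\,dv.$$
Take $\gamma=\sqrt6\,\eta L$, so that $\gamma^2\le\eta$. The right side of the claimed identity expands to $K_3-2\eta K_1+\eta K_1$. $\square$

## B Proofs of Main Results

### B.1 Proof of Theorem 3.1

*Proof.* Clearly (iii) implies (i).

**(i) implies (ii).** Let $\boldsymbol X$ have any density $g$, and put $\boldsymbol D=\boldsymbol X-\widetilde{\boldsymbol X}$. With $q=\min(g,1)$, the density of $\boldsymbol D$ at $\boldsymbol z$ is at least $\int q(\boldsymbol x+\boldsymbol z)q(\boldsymbol x)\,d\boldsymbol x$. This function is continuous, since $q\in L_2$, and it is positive at zero. So every orthant has positive probability under $\boldsymbol D$. The Kendall's tau matrix of $\boldsymbol X$ is therefore an interior point of $\mathcal K_d$.

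Now let $\boldsymbol X\sim PE_d(\mathbf S,\xi)$. The existence of a density forces $|S_{jk}|<1$. The vector $\boldsymbol\Sigma_{S_{jk}}^{-1/2}(D_j,D_k)^T$ is rotationally invariant and has a density. By (2.1), the Kendall's tau matrix equals $\tau(\mathbf S)$.

**(ii) implies (iii).** We first match the laws of all the ratios. We then pass to a positive index and correct the resulting error.

*Step 1.* Choose $\lambda\in(0,1)$ so close to one that $\mathbf T=\mathbf I_d+(\tau(\mathbf S)-\mathbf I_d)/\lambda$ is still an interior point of $\mathcal K_d$. Take $(\boldsymbol Y,\boldsymbol\sigma)$ from Lemma A.3. Independently, let $\boldsymbol G$ be centered normal with unit variances and all correlations equal to $\sin(\pi\lambda/2)$. Its covariance is positive definite. Define
$$Z_j=\sigma_je^{\pi\lambda Y_j/2}G_j.$$
Given $(\boldsymbol Y,\boldsymbol\sigma)$, the ratio $Z_j/Z_k$ is Cauchy. By (A.5), its complex parameter is $w_\lambda(Y_j-Y_k+\mathrm i\sigma_j\sigma_k)$. Applying (A.6) to $u=\exp(\mathrm itw_\lambda)$ with $t\ge0$ shows that, unconditionally, $Z_j/Z_k$ is Cauchy with parameter
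$$w_\lambda(\mathrm iT_{jk})=S_{jk}+\mathrm i(1-S_{jk}^2)^{1/2}.$$

Let $g^0$ be the density of $\boldsymbol Z$. The profile $A_0g^0_{jk}$ is the density of the direction of $(Z_j,Z_k)$. It is even, so it is determined by the law of the ratio. Hence
$$A_0g^0_{jk}=e_{0,S_{jk}}\quad\text{almost everywhere}.\tag{B.1}$$

*Step 2.* For $\alpha\in(0,1]$, let $a_j(\alpha)=(\mathbb Ee^{\alpha\pi\lambda Y_j/2})^{-1/\alpha}$, and let $a_j(0)=1$. Since $Y_j$ is centered and has exponential moments, $a_j$ is continuous on $[0,1]$. Let $g^\alpha$ be the density of $(a_j(\alpha)Z_j)_{j\le d}$, and put
$$h^\alpha_{jk}=e_{\alpha,S_{jk}}-A_\alpha g^\alpha_{jk}.$$
These functions are even. They satisfy (A.3), because $\mathbb E|a_j(\alpha)Z_j|^\alpha=\mathbb E|N|^\alpha$.

The profile $A_\alpha g^\alpha_{jk}$ is the expectation of (A.2), with $\mathbf C$ the conditional covariance of the pair. Since $\boldsymbol u^T\mathbf C^{-1}\boldsymbol u\ge1/\operatorname{Tr}\mathbf C$, for $\alpha\le\alpha_0$ the integrand is at most a constant times
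$$\exp\Big\{\frac{\pi\lambda}2|Y_j-Y_k|+\frac{\alpha_0\pi\lambda}2\max_l|Y_l|\Big\}.$$
Because $\lambda<1$, Lemma A.3 and Hölder's inequality make this integrable for some $\alpha_0\in(0,1]$. By dominated convergence, $h^\alpha_{jk}(\boldsymbol u)$ is jointly continuous on $[0,\alpha_0]\times\mathbb S^1$. Together with (B.1), this gives
$$\max_{j<k}\|h^\alpha_{jk}\|_\infty\to0\qquad\text{as }\alpha\to0.\tag{B.2}$$

*Step 3.* Restrict the normal mixture defining $g^\alpha$ to an event of positive probability on which $\boldsymbol Y$ is bounded. This shows that $g^\alpha\ge c_0>0$ on $[-1,1]^d$, with $c_0$ independent of $\alpha\le\alpha_0$.

Let $H^\alpha$ be the function given by Lemma A.2 for $(h^\alpha_{jk})$. By (B.2), $g^\alpha+H^\alpha\ge0$ for all sufficiently small $\alpha>0$. This function has a finite $\alpha$-th moment, and its bivariate profiles are exactly $e_{\alpha,S_{jk}}$. Lemma A.1 gives (iii). $\square$

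### B.2 Proof of Theorem 3.3

*Proof.* Let $\mathcal B$ be the space of continuous functions on $\mathbb S^1$ that are even and invariant under exchanging the coordinates, with the supremum norm. Let $\mathcal C$ consist of those $h\in\mathcal B$ for which some integrable $g\ge0$ with $\int|\boldsymbol x|^\alpha g<\infty$ satisfies $A_\alpha g_{jk}=h$ almost everywhere for all $j<k$. This is a convex cone.

Put $\rho_0=-1/(d-1)$. We show that $e_{\alpha,\rho_0}$ is an interior point of $\mathcal C$. The theorem then follows from Lemma A.1 and the continuity of $\rho\mapsto e_{\alpha,\rho}$.

*Step 1: separation.* The cone has nonempty interior. Indeed, any $h\in\mathcal B$ near $e_{\alpha,0}$ equals $c\,e_{\alpha,0}+h'$, where $c$ is near one and $h'$ is small and satisfies (A.3). Lemma A.2 then supplies a nonnegative function $g=c\,\phi_{\mathbf I_d}+H$ with profiles $h$.

Suppose $e_{\alpha,\rho_0}$ is not an interior point. By the Hahn–Banach theorem, there is a nonzero continuous functional $\ell$ with $\ell\ge0$ on $\mathcal C$ and $\ell(e_{\alpha,\rho_0})\le0$. Represent $\ell$ by a finite signed measure $m$ on $\mathbb S^1$ with the same symmetries as $\mathcal B$. Define a tempered distribution $F$ on $\mathbb R^2$ by
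$$\langle F,\varphi\rangle=\int A_\alpha\varphi\,dm.$$
In polar coordinates, $F$ is the measure $t^{1+\alpha}dt\,dm$. It is nonzero, even, symmetric in its two variables, and homogeneous of degree $\alpha$.

Averaging a nonnegative Schwartz function $g$ on $\mathbb R^d$ over coordinate permutations and $\boldsymbol x\mapsto-\boldsymbol x$ produces a profile in $\mathcal C$. Hence
$$\Lambda(g):=\sum_{j<k}\langle F,g_{jk}\rangle\ge0.\tag{B.3}$$

*Step 2: smoothing.* Let $v$ be the convolution of $F$ with $\phi_{\boldsymbol\Sigma_{\rho_0}/2}$. It is smooth and symmetric. Put
$$\Phi(\boldsymbol x)=\sum_{j<k}v(x_j,x_k),\qquad\mathcal H=\{\boldsymbol x:\mathbf 1^T\boldsymbol x=0\}.$$
The matrix $\mathbf S_0=(d\,\mathbf I_d-\mathbf 1\mathbf 1^T)/(d-1)$ has range $\mathcal H$, and its $2\times2$ principal blocks equal $\boldsymbol\Sigma_{\rho_0}$. For $t,\epsilon>0$, let $g_{\boldsymbol x,t,\epsilon}$ be the normal density with mean $\boldsymbol x$ and covariance $t\mathbf S_0+\epsilon\mathbf 1\mathbf 1^T$. As $\epsilon\to0$, its bivariate margins converge in the Schwartz space, since $\boldsymbol\Sigma_{\rho_0}$ is nonsingular. Thus
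$$\Phi(\boldsymbol x)=\lim_{\epsilon\to0}\Lambda(g_{\boldsymbol x,1/2,\epsilon})\ge0\qquad\text{for all }\boldsymbol x\in\mathbb R^d.$$

For $\boldsymbol x\in\mathcal H$, we have $g_{\boldsymbol x,1/2,\epsilon}\le C_{\boldsymbol x}\,g_{\mathbf 0,1,\epsilon}$ with $C_{\boldsymbol x}$ independent of $\epsilon$. To see this, factor both densities along $\mathcal H\oplus\mathbb R\mathbf 1$. The second factors agree, and the ratio of the first factors is bounded and free of $\epsilon$. By (B.3),
$$\Phi(\boldsymbol x)\le C_{\boldsymbol x}\binom d2\ell(e_{\alpha,\rho_0})\le0.$$
So the nonnegative function $\Phi$ vanishes on $\mathcal H$, and its gradient vanishes there too.

*Step 3: a functional equation.* The equation $\partial_1\Phi=0$ reads
$$\sum_{k=2}^d\partial_1v(x_1,x_k)=0\qquad\text{on }\mathcal H.\tag{B.4}$$
Differentiate in the direction $(0,1,-1,0,\dots,0)$, which lies in $\mathcal H$. This gives $\partial_1\partial_2v(x_1,x_2)=\partial_1\partial_2v(x_1,x_3)$. Because $d\ge4$, the values $x_1,x_2,x_3$ are arbitrary. So $\partial_1\partial_2v$ does not depend on its second argument, and by symmetry it equals a constant $a$.

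It follows that $\partial_1v(x,y)=ay+b(x)$ for some function $b$. Equation (B.4) gives $b(x)=ax/(d-1)$. By symmetry, $\nabla v$ is linear, so $v$ is a polynomial.

The Fourier transform of $v$ is that of $F$ times a nowhere vanishing Gaussian. Hence the Fourier transform of $F$ is supported at the origin, and $F$ is a polynomial. No nonzero even polynomial is homogeneous of degree $\alpha\in(0,2)$, so we have a contradiction. $\square$

### B.3 Proof of Theorem 3.4

*Proof of (i).* Let $\chi(x)=\operatorname{sign}(x)|x|^{p/2}$, and let $\mathbf M\succeq\mathbf 0$ be the correlation matrix of $(\chi(X_j))_{j\le d}$. By homogeneity, the factor $\mathbb E\xi^p$ cancels from $M_{jk}$. So $M_{jk}$ has the same value as for a normal pair with correlation $S_{jk}$. With $a_n$ the normalized Hermite coefficients of $\chi$,
$$M_{jk}=\sum_{n\text{ odd}}a_n^2S_{jk}^n,\qquad\sum_na_n^2=1,\qquad a_1^2=\frac{(\mathbb E|N|^{1+p/2})^2}{\mathbb E|N|^p}.$$
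Since $|\rho^n-\rho|\le1$ for odd $n$ and $|\rho|\le1$, we get $\|\mathbf M-\mathbf S\|_{\max}\le1-a_1^2\le-\log a_1^2$.

The function $\kappa(s)=\log\mathbb E|N|^s$ satisfies $\kappa(2)=0$, and $\kappa''(s)=\sum_{m\ge0}(s+1+2m)^{-2}\le\pi^2/8$ for $s\ge0$. Therefore
$$-\log a_1^2=\kappa(p)+\kappa(2)-2\kappa(1+p/2)\le\frac{\pi^2}8\Big(1-\frac p2\Big)^2.\qquad\square$$

*Proof of (ii).* Let $\eta\le1/6$ and $\gamma$ be as in Lemma A.4, and set
$$r=\frac1{36},\qquad\beta=\frac{r^3}2,\qquad\delta=\beta\eta,\qquad b=\frac{r+\delta}2.$$
Note that $b\le0.51r$. We construct three groups of coordinates, with scatter entry $r$ within a group and $-b$ between groups.

*Step 1: the coefficient matrices.* For $n\ge1$, let $\mathbf B_n$ be the $3\times3$ matrix with diagonal entries $r^n$ and off-diagonal entries $(-b)^n$. Its eigenvalue is $r^n+2(-b)^n$ on $\mathbf 1$ and $r^n-(-b)^n$ on $\mathbf 1^\perp$. With $\mathbf P=\mathbf 1\mathbf 1^T/3$, define
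$$\mathbf B_1'=\mathbf B_1+\delta\mathbf P,\qquad\mathbf B_3'=\mathbf B_3-\beta\mathbf P,\qquad\mathbf B_n'=\mathbf B_n\quad(n\ne1,3).$$
These matrices are PSD, since $r-2b=-\delta$, $2b^3\le r^3/2$, and $2b^n\le r^n$ for $n\ge2$. The diagonal entries of $\mathbf B_n'$ are at most $2r^n$.

*Step 2: three random densities.* Let $\boldsymbol\varepsilon^{(n)}\in\{-1,1\}^3$ and $\varepsilon',\varepsilon''\in\{-1,1\}$ be independent and uniform. Put $\boldsymbol W^{(n)}=(\mathbf B_n')^{1/2}\boldsymbol\varepsilon^{(n)}$. By the Cauchy–Schwarz inequality, $|W_i^{(n)}|\le\sqrt{6r^n}$. For $i=1,2,3$, define
$$D_{i,v}=\sum_{n\ge1}W_i^{(n)}\psi_{n,v}+\sqrt{\frac\beta3}\Big[\varepsilon'(\psi_{3,v}+\gamma(v)\psi_{1,v})+\varepsilon''\sqrt{\eta-\gamma(v)^2}\,\psi_{1,v}\Big].$$
By (A.7),
$$|D_{i,v}|\le\sqrt2\Big(\frac{\sqrt6}5+2\sqrt{\frac{r^3}6}\Big)\phi_{2v}\le\frac{\phi_{2v}}{\sqrt2}.\tag{B.5}$$
Each $D_{i,v}$ has integral zero and expectation zero. By Lemma A.4 and $\delta=\beta\eta$,
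$$\int_0^\infty\mathbb E[D_{i,v}\otimes D_{l,v}]f(v)\,dv=\sum_{n\ge1}(\mathbf B_n')_{il}K_n+\frac\beta3(K_3-\eta K_1)=\sum_{n\ge1}(\mathbf B_n)_{il}K_n.\tag{B.6}$$

Draw $V$ with density $2f(2v)$, independently of the signs, and let
$$\omega(v)^2=\frac{f(v)}{2f(2v)}=2^{\nu/2}e^{-\nu/(4v)}\le2.$$
By (B.5), each $Q_i:=\phi_{2V}+\omega(V)D_{i,V}$ is a probability density on $\mathbb R$. The variable $2V$ has density $f$, so (B.6) yields
$$\mathbb E[Q_i\otimes Q_l]=K_0+\sum_{n\ge1}(\mathbf B_n)_{il}K_n.$$
By (A.8), this is the bivariate $t_\nu$ density with parameter $r$ if $i=l$, and with parameter $-b$ otherwise.

*Step 3: the random vector.* Split the $d$ coordinates into three groups, each of size at least $m=\lfloor d/3\rfloor$. Given $(Q_1,Q_2,Q_3)$, draw the coordinates independently, using $Q_i$ in group $i$. The resulting vector has a density and is pair-Student.

Let $\boldsymbol z$ be the indicator vector of $m$ coordinates from each group. Then
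$$\boldsymbol z^T\mathbf S\boldsymbol z=3m(1-r)+m^2\,\mathbf 1^T\mathbf B_1\mathbf 1\le3m-3\delta m^2.$$
For any $\mathbf M\succeq\mathbf 0$, we have $9m^2\|\mathbf M-\mathbf S\|_{\max}\ge\boldsymbol z^T(\mathbf M-\mathbf S)\boldsymbol z\ge3\delta m^2-3m$. Hence
$$\Delta(\mathbf S)\ge\frac\delta3-\frac1{3m}\ge\frac{(2-\nu)^2}{144\cdot36^3}-\frac1{d-2}.$$
Since $144\cdot36^3<10^7$, the claim follows. $\square$

## C Proofs of Corollaries in Section 4

### C.1 Proof of Corollary 4.1

*Proof.* By the first part of Section B.1, the Kendall's tau matrix $\mathbf T$ of a density is an interior point of $\mathcal K_d$. Theorem 3.1 gives a pair-elliptical vector with $\tau(\mathbf S)=\mathbf T$. By Section B.1 again, its Kendall's tau matrix is $\mathbf T$. $\square$

### C.2 Proof of Corollary 4.2

*Proof.* The lower bound in (i) is the definition of $\Delta(\mathbf R)=c\,\Delta(\mathbf S)$. For the upper bound, combine the triangle inequality with
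$$\|\widetilde{\mathbf R}-\widehat{\mathbf R}\|_{\max}=\Delta(\widehat{\mathbf R})\le\Delta(\mathbf R)+\|\widehat{\mathbf R}-\mathbf R\|_{\max}.$$

For (ii), take a pair-stable law with the scatter matrix of Example 3.2. Then
$$\Delta(\mathbf S)\ge-\frac{\mathbf 1^T\mathbf S\mathbf 1}{16}=-\frac{1+3\rho}4,$$
which tends to $1/8$ as $\rho\downarrow-1/2$. The variables $X_j$ and $X_j\pm X_k$, and their differences with independent copies, are nondegenerate symmetric stable. Their densities are continuous and positive everywhere. The densities of their absolute values are continuous and positive on $(0,\infty)$. All of these are bounded below near the quantiles used, so (A1) and (A2) hold. Part (i) now gives the claim. $\square$
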